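# Initialization convergence under adversarial corruption

Claude

*Autonomous unpublished manuscript*

## 1 Model & Algorithm

We study the degree-corrected tensor block model of Hu (2021), at any fixed order $m\ge3$, when an adversary may edit a fraction of the hyperedges. There are $p$ nodes, an assignment $z\in[r]^p$ with $r\ge 2$, degree parameters $\theta_i>0$, and a symmetric nonnegative core tensor $\mathcal S$. The clean tensor $\mathcal Y^0\in\{0,1\}^{p\times\cdots\times p}$ has independent entries with means
$$\mathcal X_{i_1\dots i_m}=\theta_{i_1}\cdots\theta_{i_m}\,\mathcal S_{z_{i_1}\dots z_{i_m}} .$$
Let $N=\|\mathcal X\|_1$ be the expected number of hyperedges, where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. We observe an **$\epsilon$-corruption** of $\mathcal Y^0$, that is, any binary tensor $\mathcal Y$ with
$$\|\mathcal Y-\mathcal Y^0\|_1\le\epsilon N .$$
The adversary knows $\mathcal Y^0$ and all the parameters. The model of Hu (2021) has $m=3$ and $\epsilon=0$.

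**Notations**

1. $\mathcal A_i$ is the $i$-th slice of $\mathcal A$ along the first mode, and $\mathcal Z=\mathcal Y^0-\mathcal X$.

2. For a slice $\mathcal B$ and a labeling $y\in[r]^p$, the tensor $\mathcal B^{[y]}\in\mathbb R^{r\times\cdots\times r}$ lists the sums of $\mathcal B$ over the blocks of $y$.

3. The expected degree of node $i$ is $d_i=\|\mathcal X_i\|_1$, and the volume of community $a$ is $w_a=\sum_{z_i=a}d_i$.

4. The normalized slice $\mathcal X_i/d_i$ depends only on $z_i$; call it $\nu_{z_i}$. Let $Q_a=\nu_a^{[z]}$. Since $d_j$ is proportional to $\theta_j$ inside each community,
$$\nu_a(j_2,\dots,j_m)=Q_a(z_{j_2},\dots,z_{j_m})\prod_{l=2}^m\frac{d_{j_l}}{w_{z_{j_l}}}. \tag{1}$$

5. The gap and the density ratio are
$$\Delta=\min_{a\ne b}\|Q_a-Q_b\|_F\le\sqrt2,\qquad \Lambda=\max_{i_1,\dots,i_m}\frac{N^{m-1}\mathcal X_{i_1\dots i_m}}{d_{i_1}\cdots d_{i_m}}\ge 1 .$$

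6. The loss is $\mathrm{err}(y)=\min_\pi\sum_i d_i\mathbf 1\{\pi(y_i)\ne z_i\}$, where $\pi$ ranges over permutations of $[r]$. The same minimum with unit weights is $h(y)$.

For $\beta\ge1$, the parameter space is
$$\mathcal P(r,\beta)=\Big\{(\mathcal S,\theta,z):\ w_a\ge \frac{N}{\beta r}\text{ for all }a\in[r],\quad \Delta>0\Big\}.$$
On this space (1) gives $\Lambda\le(\beta r)^{m-1}$. We put no further restriction on $\theta$ and none on the singular values of $\mathcal S$.

The algorithm uses two seminorms. Write $m=s+2q$ with $s\in\{1,2\}$. Let $\mathcal K$ be the set of positive semidefinite matrices $\Sigma$, indexed by pairs $(J,K)\in[p]^q\times[p]^q$, of the form
$$\Sigma_{(J,K),(J',K')}=\langle u_{JJ'},v_{KK'}\rangle,\qquad \|u_{JJ'}\|_2\le1,\quad\|v_{KK'}\|_2\le 1 .$$
View a slice $\mathcal B$ as a list of $p^{s-1}$ matrices $B_k$ of size $p^q\times p^q$. For $m=3$ the list has one member. Define
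$$\|\mathcal B\|_\Sigma=\sum_k\sqrt{\mathrm{vec}(B_k)^T\,\Sigma\,\mathrm{vec}(B_k)},\qquad \|\mathcal B\|_\circ=\max_{\Sigma\in\mathcal K}\|\mathcal B\|_\Sigma,\qquad \|\mathcal A\|_\star=\max_{\Sigma\in\mathcal K}\sum_{i}\|\mathcal A_i\|_\Sigma .$$
Both maxima are semidefinite programs.

The *weighted $k$-median* of points $x_1,\dots,x_p$ with weights $\hat d_i$ selects $r$ of the points as centers and labels every point by its nearest center. The weighted sum of distances to the centers must be at most $M$ times the minimum. The factor $M=7$ is attainable in polynomial time in any metric (Charikar et al., 2002).

> **Algorithm 1** Smoothed weighted $k$-median clustering
>
> **Input:** $\mathcal Y$, $r$, $\beta$, relaxation factor $M\ge1$.
>
> 1. Set $\hat d_i=\|\mathcal Y_i\|_1$, $\hat N=\sum_i\hat d_i$ and $\bar{\mathcal Y}_i=\mathcal Y_i/\hat d_i$. If $\hat d_i=0$, let $\bar{\mathcal Y}_i$ be constant with total mass one.
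> 2. Let $\mathcal W$ be the set of symmetric $p\times p$ matrices with row sums $\hat d_i$ and entries $0\le W_{ij}\le 3\beta r\,\hat d_i\hat d_j/\hat N$. Let $L_W\mathcal A$ be the tensor with slices $\sum_jW_{ij}(\mathcal A_i-\mathcal A_j)$. Compute
> $$\hat W\in\arg\min_{W\in\mathcal W}\|L_W\bar{\mathcal Y}\|_\star,\qquad \tilde{\mathcal Y}_i=\frac1{\hat d_i}\sum_j\hat W_{ij}\bar{\mathcal Y}_j,$$
> with $\tilde{\mathcal Y}_i=\bar{\mathcal Y}_i$ if $\hat d_i=0$.
> 3. Let $y$ be the weighted $k$-median labeling of the $\tilde{\mathcal Y}_i$ in $\|\cdot\|_\circ$.
> 4. Repeat $\lceil m\log_2p\rceil$ times: replace $y$ by the weighted $k$-median labeling of the $\bar{\mathcal Y}_i^{[y]}$ in $\|\cdot\|_F$.
>
> **Output:** $\hat z=y$.

Step 2 is a convex program, so for fixed $m$ and $M=7$ the running time is polynomial in $p$. We write the proofs for exact solutions of the convex programs. Inverse-polynomial numerical errors are absorbed by the quantity $\eta N\ge1$ in Section 2.2. The algorithm does not use $\epsilon$, $\Delta$, $\theta$ or $\mathcal S$.

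**Theorem 1.1** (Robust initialization convergence). *There are absolute constants $C,c>0$ and a constant $C_m$ depending only on $m$ with the following property. Suppose $(\mathcal S,\theta,z)\in\mathcal P(r,\beta)$ and*
$$\Delta\ \ge\ C_m M\beta^2r^{(m+3)/2}\left(\sqrt{\frac{\Lambda p^{m/2}}{N}}+\epsilon\right). \tag{2}$$
*For any $t\ge1$, with probability at least $1-e^{-t}-e^{-p^{m/2}}$, every $\epsilon$-corruption $\mathcal Y$ leads to an output with*
$$\mathrm{err}(\hat z)\ \le\ \frac{C}{\Delta^2}\Big(r\sum_{i=1}^pe^{-c\Delta^2d_i}+t\Big)+\frac{64\,\epsilon N}{\Delta}. \tag{3}$$

**Corollary 1.** *Let $d_{\min}=\min_id_i$. Suppose also that $\Delta^2d_{\min}\ge C'\log p$ for a large absolute constant $C'$. With probability at least $1-e^{-c'\Delta^2d_{\min}}-e^{-p^{m/2}}$, where $c'>0$ is absolute, every $\epsilon$-corruption gives*
$$h(\hat z)\le\frac{128\,\epsilon N}{\Delta\,d_{\min}} .$$
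*In particular, recovery is exact if $\epsilon N<\Delta d_{\min}/128$.*

**Remark 1.** We compare these results with earlier work.

1. *The bound of Hu (2021).* That theorem, labeled there as a conjecture, uses an entrywise gap $\Delta_{\min}$ between the slices of $\mathcal S$. Such a gap allows proportional slices, for example when $\mathcal S$ has rank one, and then $z$ is not identifiable. The condition $\Delta>0$ excludes exactly this case.

   To compare rates, take $m=3$, fixed $r$ and $\beta$, $\theta_i\asymp1$, core entries of order $\alpha$, and $\Delta_{\min}\asymp\alpha\Delta$. The earlier bound on the misclassified fraction is of order $p^{3/2}/(N\Delta^4)$. Theorem 1.1 requires $N\Delta^2\gtrsim p^{3/2}$ and $\epsilon\lesssim\Delta$, with suitable constants. With $t=p$ it gives
   $$\frac{h(\hat z)}p\lesssim\frac{p}{N\Delta^2}+\frac\epsilon\Delta .$$
   For large $p$, Corollary 1 applies in this setting and removes the first term. The factor $\max_i\theta_i^3$ of the earlier bound has no counterpart in (2) or (3). Other weights are covered by $\sum_{\text{wrong }j}\theta_j^2\le\max_j(\theta_j^2/d_j)\,\mathrm{err}(\hat z)$.

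2. *Tensor clustering without corruption.* Han et al. (2020) and, with degree correction, Hu and Wang (2023) obtain exact recovery under sub-Gaussian noise at a signal-to-noise ratio of order $p^{-m/2}\log p$. Ke et al. (2019) treat sparse degree-corrected hypergraphs under a singular value condition. For sparse tensors without degree correction and with constant gap, Zhou and Chen (2023) obtain exact recovery at $N\gtrsim p^{3/2}\log^2p$ for $m=3$. Välimaa and Leskelä (2025) obtain weak consistency at $N\gg p^{m/2}$. For fixed $r$, $\beta$ and $\Delta$, Theorem 1.1 needs only a constant multiple of $p^{m/2}$ hyperedges, and it tolerates a constant $\epsilon$.

3. *Why the algorithm changes.* The methods in items 1 and 2 start from the Gram matrix of an unfolding. When degrees are comparable and $\Lambda=O(1)$, the expected number of pairs of ones sharing a column of the unfolding is $O(N^2/p^{m-1})$. Deleting one entry from each pair makes the Gram matrix diagonal. At $N\asymp p^{m/2}$ this costs only $\epsilon=O(p^{1-m/2})$.

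4. *Robust recovery.* Adversarial edges in graph block models are treated by Makarychev et al. (2016), Ding et al. (2021), Mohanty et al. (2024) and Hopkins et al. (2026). Lee et al. (2020) cluster hypergraphs robustly through a pairwise similarity matrix. Pairwise counts do not suffice for a general core. For $\mathcal S_{abc}=\alpha(1+\delta abc)$ with $a,b,c\in\{\pm1\}$ and equal total $\theta$ in the two communities, their expectations do not depend on the labels. Anderson et al. (2026) find high-value assignments of contaminated random constraint satisfaction problems. We know of no earlier polynomial-time guarantee under constant corruption at $N\asymp p^{m/2}$ for a general unknown core with degree correction.

5. *Borrowed ideas.* The norm $\|\cdot\|_\star$ encodes the Cauchy–Schwarz step used in refuting random XOR formulas (see Barak and Moitra, 2016). For homogeneous XOR, the logarithm was removed from that argument by d'Orsi and Trevisan (2023); see also Schmidhuber and Hastings (2026). Proposition 2.2 is a version of their bound for our norm and for unequal means. Its proof uses an inequality of Fan and Montanari (2017) and a walk count in the style of Benaych-Georges et al. (2020). Working in a relaxed cut norm follows Guédon and Vershynin (2016). Step 2 resembles the self-expression programs of subspace clustering (Elhamifar and Vidal, 2013). Weighted $k$-median followed by refinement comes from Gao et al. (2018).

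6. *What is and is not sharp.* Section 3 shows that for fixed $m,r,\beta$, neither the term $\epsilon N/\Delta$ nor the requirement $\epsilon\lesssim\Delta$ can be improved beyond constants. The order $p^{m/2}$ is the conjectured polynomial-time limit for worst-case cores (Han et al., 2020; Kunisky, 2024); we prove no computational lower bound. The constant $c$ is not sharp. The powers of $r$ in (2) are larger than those in Hu (2021), so the comparison in item 1 is for fixed $r$. We also measure balance by volume rather than by size.

## 2 Proof of Theorem 1.1

Two properties of the seminorms are used throughout. For every slice $\mathcal B$ and labeling $y$,
$$\|\mathcal B\|_\Sigma\le\|\mathcal B\|_1\ \ \text{for all }\Sigma\in\mathcal K,\qquad \|\mathcal B^{[y]}\|_F\le\|\mathcal B\|_{\Sigma^y}, \tag{4}$$
where $\Sigma^y_{(J,K),(J',K')}=\mathbf 1\{y(J)=y(J')\}\mathbf 1\{y(K)=y(K')\}$ belongs to $\mathcal K$. The first inequality holds because the entries of $\Sigma$ lie in $[-1,1]$. For the second, the $k$-th summand of $\|\mathcal B\|_{\Sigma^y}$ is the Frobenius norm of the block sums of $B_k$, and the triangle inequality applies.

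### 2.1 Gap-free noise bound

**Lemma 2.1.** *Let $F$ be a function of independent Bernoulli variables whose means sum to $d$. Suppose that flipping one variable changes $F$ by at most $b$. Then $\mathbb Ee^{\zeta(F-\mathbb EF)}\le e^{\zeta^2b^2d}$ for $0\le\zeta\le1/b$.*

*Proof.* Each Doob martingale increment is a centered Bernoulli variable times a predictable factor of absolute value at most $b$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each increment. □

**Proposition 2.2.** *If $N\ge\Lambda p^{m/2}$, then with probability at least $1-e^{-p^{m/2}}$,*
$$\|\mathcal Z\|_\star\le A_m\sqrt{\Lambda Np^{m/2}},$$
*where $A_m\ge1$ depends only on $m$.*

*Proof.* By (4), Lemma 2.1 applies to $\|\mathcal Z\|_\star$ with $b=1$. Taking $\zeta=\sqrt{p^{m/2}/N}$ shows that it exceeds its mean by more than $2\sqrt{Np^{m/2}}$ with probability at most $e^{-p^{m/2}}$. It remains to bound the mean. In this proof, $\lesssim$ hides constants depending on $m$. For bounded $p$ the estimate $\mathbb E\|\mathcal Z\|_1\le\sqrt{p^mN}$ suffices, so assume that $p$ is large.

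*Step 1: remove the heterogeneity.* Replace node $i$ by $k_i=\lceil pd_i/N\rceil$ copies. This gives $\bar p\in[p,2p]$ nodes. With $\lambda=\Lambda N/p^m$, we have
$$\mathcal X_{i_1\dots i_m}\le\lambda k_{i_1}\cdots k_{i_m}.$$
For a tensor $\mathcal A$ on the copies, let $\mathcal A^\downarrow$ be obtained by summing over the copies of each node. Every $\Sigma\in\mathcal K$ pulls back to an admissible matrix on the copies, so the triangle inequality gives $\|\mathcal A^\downarrow\|_\star\le\|\mathcal A\|_\star$.

Let $\mathcal U,\mathcal U'$ be independent tensors on the copies, with independent Poisson$(\lambda)$ entries. A convex function $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ for integers $k\ge0$. Hence replacing a Bernoulli entry by a Poisson entry of the same mean cannot decrease the expectation of a convex function. By Jensen's inequality, adding independent centered noise cannot decrease it either. Therefore
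$$\mathbb E\|\mathcal Z\|_\star\le\mathbb E\|(\mathcal U-\mathbb E\mathcal U)^\downarrow\|_\star\le\mathbb E\|\mathcal G\|_\star,\qquad \mathcal G=\mathcal U-\mathcal U' .$$

Put $n_0=\bar p^{\,s}$ and $n=\bar p^{\,q}$, and index the cells by $(I,J,K)\in[n_0]\times[n]\times[n]$. Call $I$ the *color*. The tensor $\mathcal G$ is the signed count of a Poisson process $\Pi$ of intensity $2\lambda$ per cell, whose points $e$ carry independent uniform signs $\sigma_e$. Set
$$D=\lambda^2n_0n^2=\lambda^2\bar p^{\,m}.$$
Our hypothesis and $N\le p^m$ give $p^{-m/2}\le\lambda\le p^m$, so $1\le D\le\bar p^{\,3m}$.

*Step 2: pass to a signed graph.* By Cauchy–Schwarz over the colors,
$$\|\mathcal G\|_\star^2\le n_0\sup_{u,v}\sum_{e,f\in\Pi:\ I_e=I_f}\sigma_e\sigma_f\langle u_{J_eJ_f},v_{K_eK_f}\rangle ,$$
where all vectors have norm at most one. The terms with $e=f$ contribute at most $|\Pi|$ to the sum. Split $\Pi$ by fair coins into independent processes $\Pi_1,\Pi_2$ of intensity $\lambda$. The sum over $e\neq f$ is four times the average, over the coins, of the sum over $e\in\Pi_1$, $f\in\Pi_2$.

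Define a bipartite multigraph $\Gamma$ on two copies of $[n]^2$. Each pair $(e,f)\in\Pi_1\times\Pi_2$ of equal color is an edge from $(J_e,J_f)$ to $(K_e,K_f)$, with sign $\sigma_e\sigma_f$. The expected number of edges is $n^2D$. Let $\mathrm{val}(\Gamma)$ be the supremum of the signed sum of $\langle u,v\rangle$ over its edges. Then
$$(\mathbb E\|\mathcal G\|_\star)^2\le n_0\big(2\lambda\bar p^{\,m}+4\,\mathbb E\,\mathrm{val}(\Gamma)\big). \tag{5}$$

*Step 3: pass to non-backtracking walks.* Let $A$ be the signed adjacency matrix of $\Gamma$, and let $\mathrm{Deg}$ be its diagonal degree matrix. Let $B$ be the matrix on directed edges in which $B_{xx'}$ is the sign of $x'$ if $x'$ follows $x$ and is not its reversal, and is zero otherwise. Write $\rho$ for the spectral radius of $B$. We claim that
$$(\mu^2-1)\,\mathrm{Id}-\mu A+\mathrm{Deg}\succ0\qquad\text{whenever }\mu>\max(1,\rho). \tag{6}$$

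The matrix in (6) is positive definite for large $\mu$. If the claim failed, the matrix would have a kernel vector $\phi\ne0$ at some $\mu>\max(1,\rho)$. For a directed edge $x$ from $o$ to $o'$ with sign $\sigma_x$, put $\psi_x=\mu\phi_{o'}-\sigma_x\phi_o$. The kernel equation gives
$$(B\psi)_x=\mu(A\phi)_{o'}-\mathrm{Deg}_{o'o'}\phi_{o'}-\sigma_x(\mu\phi_o-\sigma_x\phi_{o'})=\mu\psi_x .$$
Since $\mu>\rho$, we must have $\psi=0$. Using both orientations of each edge and $\mu>1$, we see that $\phi$ vanishes on non-isolated vertices. On isolated vertices it vanishes by the kernel equation. This contradiction proves (6).

Apply (6) to each coordinate of the vectors $u,v$. It gives $\mathrm{val}(\Gamma)\le\mu n^2+|E(\Gamma)|/\mu$. The choice $\mu=\rho+2\sqrt D$ yields
$$\mathbb E\,\mathrm{val}(\Gamma)\le n^2\big(\mathbb E\rho+3\sqrt D\big). \tag{7}$$

*Step 4: count walks.* Let $\ell=\lfloor\log\bar p\rfloor$. We have $\rho^{2\ell-2}\le\|B^{\ell-1}\|_F^2$. The right side is a sum over pairs of non-backtracking walks of $\ell$ edges that share their first and their last directed edge. Each pair contributes the product of its $2\ell$ signs, since the common first sign squares to one. After averaging over the signs, only pairs that use every point an even number of times remain, and each contributes one.

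Fix such a pair. For $k=1,2$, regard the points of $\Pi_k$ that it uses as the edges $J_eK_e$ of a connected bipartite multigraph $H_k$. This graph has $\ell_k\le\ell$ edges. The same colors occur in $H_1$ and $H_2$; let $c_0$ be their number. Put
$$g_k=\ell_k-|V(H_k)|+1,\qquad h_k=\ell_k-c_0,\qquad g=g_1+g_2+h_1+h_2 .$$

We first bound the degrees of $H_1$. At a leaf other than the common initial or final vertex, some walk uses the same edge $e$ twice in succession. The walk does not backtrack in $\Gamma$, so the two accompanying edges of $H_2$ are distinct and both have the color of $e$. At most $h_2$ colors are repeated in $H_2$, and at most $h_1+h_2$ edges of $H_1$ carry those colors. Thus $H_1$ has at most $2+2(h_1+h_2)$ leaves. Since $\sum_x(\deg x-2)=2g_1-2$, its maximum degree is at most $2g_1$ plus the number of leaves, hence at most $2g+2$. The same bound holds for $H_2$.

Now fix $(g_1,g_2,h_1,h_2)$. We describe the pair of walks by the following *code*.

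- The starting side of $\Gamma$. There are $2$ choices.
- For each $H_k$, a plane spanning tree rooted at the initial vertex, and a list of the $g_k$ remaining edges. There are at most $4^\ell(\ell+1)^{2g_k}$ choices.
- The two walks in $H_1$ and the two walks in $H_2$, each starting at the root. By the degree bound, there are at most $(2g+2)^{4\ell}$ choices.
- The partition of the edges into color classes. Edges traversed at the same step have the same color, and this relation generates at most $\ell_1$ classes. The true partition follows by at most $h_1$ merges, each specified by two edges of $H_1$. There are at most $\ell^{2h_1}$ choices.

This gives at most $2\cdot16^\ell(\ell+1)^{2g}(2g+2)^{4\ell}$ codes.

A code determines the walks once we assign actual vertices, actual colors and distinct Poisson points. The factorial moments of the Poisson law bound the expected number of such assignments by
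$$n^{|V(H_1)|+|V(H_2)|}\,n_0^{c_0}\,\lambda^{\ell_1+\ell_2}=D^{(\ell_1+\ell_2)/2}\,n^{2-g_1-g_2}\,n_0^{-(h_1+h_2)/2}\le n^2D^\ell\,\bar p^{\,-g/2}.$$
At most $4^g$ quadruples have sum $g$, and $4(\ell+1)^2\bar p^{\,-1/2}\le e^{-\ell/4}$ for large $p$. Consequently
$$\mathbb E\rho^{2\ell-2}\le2n^2(16D)^\ell\sum_{g\ge0}\big(e^{-g/4}(2g+2)^4\big)^\ell\le2n^2(C_1D)^\ell ,$$
where $C_1=16\sum_{g\ge 0} e^{-g/4}(2g+2)^4$ is an absolute constant. Since $n^2D\le\bar p^{\,4m}$, taking the $(2\ell-2)$-th root gives $\mathbb E\rho\lesssim\sqrt D$.

Insert this into (7) and then (5). Using $n_0\le\bar p^{\,m/2}$, we obtain
$$(\mathbb E\|\mathcal G\|_\star)^2\lesssim\lambda\bar p^{\,3m/2}\lesssim\Lambda Np^{m/2}. \qquad\square$$

### 2.2 Measurement of the smoothing error

Sections 2.2 and 2.3 are deterministic. They assume only that
$$\|\mathcal Y-\mathcal X\|_\star\le\eta N,\qquad \eta\le\frac{\Delta}{400\,mM\beta^2r^{(m+3)/2}} . \tag{8}$$
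Applying (4) with a constant labeling gives
$$\sum_i|\hat d_i-d_i|\le\eta N. \tag{9}$$
Hence $\hat N\le3N/2$, and
$$\hat w_a:=\sum_{z_i=a}\hat d_i\ge\frac N{2\beta r}\ge\frac{\hat N}{3\beta r}. \tag{10}$$
Let $\mathcal E_i=\bar{\mathcal Y}_i-\nu_{z_i}$. Then $\hat d_i\mathcal E_i=\mathcal Y_i-\mathcal X_i+(d_i-\hat d_i)\nu_{z_i}$. By (4), (8) and (9),
$$\sum_i\hat d_i\|\mathcal E_i\|_\Sigma\le2\eta N\qquad\text{for all }\Sigma\in\mathcal K. \tag{11}$$

The next lemma is the central step. It shows that $\hat W$ puts little weight between different communities, even when the $Q_a$ are linearly dependent. The bound is linear in $\eta$, and this is what gives the tolerance $\epsilon\asymp\Delta$.

**Lemma 2.3.** *Under (8),*
$$\sum_{i,j}\hat W_{ij}\|Q_{z_i}-Q_{z_j}\|_F\le8r\eta N,\qquad \sum_i\hat d_i\|\tilde{\mathcal Y}_i-\nu_{z_i}\|_\circ\le14\beta r^{(m+1)/2}\eta N .$$

*Proof.* Let $\mathcal V$ be the tensor with slices $\nu_{z_i}$, so that $\bar{\mathcal Y}=\mathcal V+\mathcal E$. For every $W\in\mathcal W$, symmetry and (11) give
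$$\|L_W\mathcal E\|_\star\le\max_\Sigma\sum_{i,j}W_{ij}\big(\|\mathcal E_i\|_\Sigma+\|\mathcal E_j\|_\Sigma\big)\le4\eta N .$$
By (10), the matrix $W^*_{ij}=\hat d_i\hat d_j\mathbf 1\{z_i=z_j\}/\hat w_{z_i}$ lies in $\mathcal W$. It satisfies $L_{W^*}\mathcal V=0$. The optimality of $\hat W$ therefore gives $\|L_{\hat W}\mathcal V\|_\star\le8\eta N$. Testing against $\Sigma^z$ and using (4), we get
$$\sum_i\Big\|\sum_j\hat W_{ij}(Q_{z_i}-Q_{z_j})\Big\|_F\le8\eta N . \tag{12}$$

The inner sums may contain cancellations. To control them, define
$$\phi_a=\sum_{k\ne a}\frac{Q_a-Q_k}{\|Q_a-Q_k\|_F},\qquad\text{so that }\|\phi_a\|_F\le r .$$
For $a\neq b$, expand $\langle\phi_a-\phi_b,Q_a-Q_b\rangle$ over $k$. Each $k\notin\{a,b\}$ contributes a nonnegative amount, because $x\mapsto x/\|x\|_F$ is the gradient of a convex function. The indices $k=a$ and $k=b$ each contribute $\|Q_a-Q_b\|_F$. Since $\hat W$ is symmetric,
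$$\begin{aligned}\sum_{i,j}\hat W_{ij}\|Q_{z_i}-Q_{z_j}\|_F&\le\frac12\sum_{i,j}\hat W_{ij}\langle\phi_{z_i}-\phi_{z_j},Q_{z_i}-Q_{z_j}\rangle\\&=\sum_i\Big\langle\phi_{z_i},\sum_j\hat W_{ij}(Q_{z_i}-Q_{z_j})\Big\rangle .\end{aligned}$$
Together with (12), this proves the first claim.

For the second claim, write
$$\hat d_i(\tilde{\mathcal Y}_i-\nu_{z_i})=\sum_j\hat W_{ij}(\nu_{z_j}-\nu_{z_i})+\sum_j\hat W_{ij}\mathcal E_j .$$
By (1) and (4),
$$\|\nu_a-\nu_b\|_\circ\le\|\nu_a-\nu_b\|_1=\|Q_a-Q_b\|_1\le r^{(m-1)/2}\|Q_a-Q_b\|_F.$$
So the first terms have total norm at most $8r^{(m+1)/2}\eta N$. The entrywise cap on $\hat W$ and (11) give
$$\Big\|\sum_j\hat W_{ij}\mathcal E_j\Big\|_\circ\le\frac{3\beta r\hat d_i}{\hat N}\cdot2\eta N.$$
These bounds sum to $6\beta r\eta N$, which completes the proof. □

### 2.3 Weighted $k$-median

**Lemma 2.4.** *Let $x_1,\dots,x_p$ and $\mu_1,\dots,\mu_r$ be points of a seminormed space with $\|\mu_a-\mu_b\|\ge\delta$ for $a\ne b$. Put $\chi=\sum_i\hat d_i\|x_i-\mu_{z_i}\|$, and suppose $12M\chi<\delta\min_a\hat w_a$. Then, after one permutation of the labels, the weighted $k$-median labels correctly every $i$ with $\|x_i-\mu_{z_i}\|\le\delta/4$.*

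*Proof.* Choosing in each community the point closest to $\mu_a$ gives a solution of cost at most $2\chi$. The computed solution thus costs at most $2M\chi$. The weighted sum of distances from $\mu_{z_i}$ to the center assigned to $i$ is then at most $3M\chi<\frac\delta4\min_a\hat w_a$.

It follows that each $\mu_a$ has a center at distance less than $\delta/4$. These $r$ centers are distinct, so there are no others. A point within $\delta/4$ of $\mu_a$ is at distance less than $\delta/2$ from the center of $\mu_a$, and more than $\delta/2$ from the rest. □

Apply the lemma to Step 3 of the algorithm with $\mu_a=\nu_a$. By (4) we may take $\delta=\Delta$. The hypothesis follows from Lemma 2.3, (8) and (10). The misclassified nodes have $\hat d$-weight at most $4\chi/\Delta$. By (9), the labeling produced in Step 3 satisfies
$$\mathrm{err}(y)\le\frac{58\,\beta r^{(m+1)/2}\eta N}{\Delta}\le\frac N{4m\beta r}. \tag{13}$$

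### 2.4 Quantify the misclassification after one update

The adversary can make $y$ depend on all of the noise, so we need a bound that is uniform over labelings. Put
$$\tau=\frac\Delta{16},\qquad\kappa=\frac{\tau^2}{20},\qquad\Omega=\sum_ie^{-\kappa d_i}.$$
Write $\mathrm{sum}(\cdot)$ for the sum of the entries of a tensor, and define
$$\xi_i(y)=\|\mathcal Z_i^{[y]}\|_F+|\mathrm{sum}(\mathcal Z_i)|,\qquad\Psi(y)=\sum_i\big(\xi_i(y)-\tau d_i\big)_+ .$$

**Lemma 2.5.** *With probability at least $1-e^{-t}$, every $y\in[r]^p$ satisfies*
$$\Psi(y)\le\frac\tau2\,\mathrm{err}(y)+\frac{10}\tau\big((r+3)\Omega+t\big).$$

*Proof.* Fix $y$. A variance computation gives $\mathbb E\xi_i(y)\le2\sqrt{d_i}$, and flipping one entry of $\mathcal Y_i^0$ changes $\xi_i(y)$ by at most $2$. For $\zeta=\tau/10$, Lemma 2.1 gives
$$\mathbb Ee^{\zeta\xi_i(y)}\le\exp\big(2\zeta\sqrt{d_i}+4\zeta^2d_i\big)\le\exp(1+5\zeta^2d_i).$$
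Since $\zeta\tau-5\zeta^2=\kappa$, we get $\mathbb E\exp\big(\zeta(\xi_i(y)-\tau d_i)_+\big)\le1+3e^{-\kappa d_i}$. The slices are independent, so $\mathbb Ee^{\zeta\Psi(y)}\le e^{3\Omega}$.

Let $V(y)=\sum_id_i\mathbf 1\{y_i\ne z_i\}$. Then
$$\mathbb E\sum_ye^{\zeta\Psi(y)-\kappa V(y)}\le e^{3\Omega}\prod_i\big(1+re^{-\kappa d_i}\big)\le e^{(r+3)\Omega}.$$
By Markov's inequality, with probability at least $1-e^{-t}$, all $y$ satisfy $\zeta\Psi(y)\le\kappa V(y)+(r+3)\Omega+t$. Divide by $\zeta$ and note that $\kappa/\zeta=\tau/2$. Finally, $\Psi$ is unchanged by permuting the labels, so $V(y)$ can be replaced by $\mathrm{err}(y)$. □

**Lemma 2.6.** *Assume (8), and let $\mathcal Y$ be an $\epsilon$-corruption. Suppose $\mathrm{err}(y)\le N/(4m\beta r)$, and let $y'$ be the result of one update in Step 4. Then*
$$\mathrm{err}(y')\le\frac N{4m\beta r}\qquad\text{and}\qquad\tau\,\mathrm{err}(y')\le\Psi(y)+2\epsilon N .$$

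*Proof.* Permute the labels of $y$ so that the identity attains $\mathrm{err}(y)$. Define the $r\times r$ matrix
$$T_{ab}=\frac1{w_a}\sum_{j:\ z_j=a,\ y_j=b}d_j .$$
The absolute values of the entries of $T-\mathrm{Id}$ sum to at most $2\beta r\,\mathrm{err}(y)/N\le1/(2m)$. So the least singular value of $T$ is at least $1-1/(2m)$.

By (1), the tensor $\mu_a=\nu_a^{[y]}$ is $Q_a$ multiplied by $T^T$ along each of its $m-1$ modes. Hence, for $a\ne b$,
$$\|\mu_a-\mu_b\|_F\ge\Big(1-\frac1{2m}\Big)^{m-1}\Delta\ge\frac\Delta2 .$$
Let $x_i=\bar{\mathcal Y}_i^{[y]}$. By (4) and (11), $\sum_i\hat d_i\|x_i-\mu_{z_i}\|_F\le2\eta N$. By (8) and (10), Lemma 2.4 applies with $\delta=\Delta/2$. Thus, up to a permutation, every node misclassified by $y'$ has $\|x_i-\mu_{z_i}\|_F>2\tau$.

We have $d_i(x_i-\mu_{z_i})=(\mathcal Y_i-\mathcal X_i)^{[y]}+(d_i-\hat d_i)x_i$ and $\|x_i\|_F\le1$. So each misclassified node satisfies
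$$2\tau d_i\le\|(\mathcal Y_i-\mathcal X_i)^{[y]}\|_F+|\hat d_i-d_i|\le\xi_i(y)+2\|\mathcal Y_i-\mathcal Y_i^0\|_1 .$$
Summing the first inequality and using (4), (8) and (9) gives $\mathrm{err}(y')\le16\eta N/\Delta\le N/(4m\beta r)$. The second inequality gives
$$\tau d_i\le(\xi_i(y)-\tau d_i)_++2\|\mathcal Y_i-\mathcal Y_i^0\|_1 .$$
Summing it over the misclassified nodes proves the other claim. □

### 2.5 Assemble

Take $C_m=400mA_m$. Condition (2) implies $N\ge\Lambda p^{m/2}$, so Proposition 2.2 applies. Work on the intersection of its event with that of Lemma 2.5. This event depends only on $\mathcal Y^0$ and has probability at least $1-e^{-t}-e^{-p^{m/2}}$.

By (4), every $\epsilon$-corruption satisfies $\|\mathcal Y-\mathcal X\|_\star\le\|\mathcal Z\|_\star+\epsilon N$. Therefore (8) holds with
$$\eta=A_m\sqrt{\Lambda p^{m/2}/N}+\epsilon .$$
By (13) and induction, Lemma 2.6 applies to every update. Combining it with Lemma 2.5 gives
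$$\mathrm{err}(y')\le\frac12\,\mathrm{err}(y)+\frac{10}{\tau^2}\big((r+3)\Omega+t\big)+\frac{2\epsilon N}\tau .$$
The initial error is at most $N\le p^m$. After $\lceil m\log_2p\rceil$ updates,
$$\mathrm{err}(\hat z)\le1+\frac{5120}{\Delta^2}\big((r+3)\Omega+t\big)+\frac{64\,\epsilon N}\Delta .$$
Since $1\le2t/\Delta^2$ and $r+3\le3r$, this proves (3) with $C=16000$ and $c=1/5120$. □

*Proof of Corollary 1.* Take $t=\Delta^2d_{\min}/(4C)$. For $C'$ large we have $t\ge1$. Because $r\le p$, we also have $Cr\Delta^{-2}\sum_ie^{-c\Delta^2d_i}\le d_{\min}/4$. Dividing (3) by $d_{\min}$ gives
$$h(\hat z)\le\frac12+\frac{64\,\epsilon N}{\Delta d_{\min}}.$$
If $h(\hat z)\ge1$, the second term is at least $1/2$, and the claim follows. □

## 3 Limit of Improvement in the Corruption Term

The following lower bound applies to every core tensor and to all estimators, efficient or not.

**Theorem 3.1.** *Let $(\mathcal S,\theta,z)\in\mathcal P(r,\beta)$ satisfy $\Lambda\max_id_i^m\le N^{m-1}$, and let the communities $a\neq b$ attain $\Delta$. Suppose they contain subsets $U_a,U_b$ of the same volume $\omega$, where*
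$$\omega\le\min\Big\{\frac N{2\beta r},\ \frac{\epsilon N}{4m\,r^{(m-1)/2}\Delta}\Big\}.$$
*Then there is a second model in $\mathcal P(r,\beta)$, with the same $d_i$, $Q_1,\dots,Q_r$, $\Delta$ and $\Lambda$, for which the following holds. For every estimator $\hat z$, under one of the two models and some randomized $\epsilon$-corruption, $\mathrm{err}(\hat z)\ge\omega$ with probability at least $1/4$.*

*Proof.* We may assume $\omega>0$. By (1),
$$\mathcal X_{i_1\dots i_m}=N^{1-m}d_{i_1}\cdots d_{i_m}\,\mathcal R_{z_{i_1}\dots z_{i_m}},\qquad\mathcal R_{k_1k_2\dots k_m}=Q_{k_1}(k_2,\dots,k_m)\prod_{l=2}^m\frac N{w_{k_l}} .$$
The tensor $\mathcal R$ is symmetric and its largest entry is $\Lambda$.

Let $z'$ be obtained from $z$ by exchanging the labels of $U_a$ and $U_b$. Define $\mathcal X'$ by the same formula with $z'$ in place of $z$. Its entries are at most one by hypothesis. The community volumes are unchanged, and hence so are the degrees, the tensors $Q_k$, $\Delta$ and $\Lambda$.

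The labelings $z$ and $z'$ disagree on volume $2\omega$. Any other permutation of the labels moves at least two of them, and gives disagreement at least $2(N/(\beta r)-\omega)\ge2\omega$. So every labeling has loss at least $\omega$ against one of $z$ and $z'$.

Change $z$ to $z'$ one mode at a time. By the symmetry of $\mathcal R$ and the equality of the volumes, each change has $\ell_1$ norm $2\omega\|Q_a-Q_b\|_1$. Thus
$$\|\mathcal X-\mathcal X'\|_1\le2m\,\omega\,r^{(m-1)/2}\Delta\le\epsilon N/2 .$$
Couple the two clean tensors entry by entry so that their expected Hamming distance is $\|\mathcal X-\mathcal X'\|_1$. With probability at least $1/2$ they differ in at most $\epsilon N$ entries.

Under the first model, the adversary substitutes the second tensor whenever this event occurs. Under the second model, it does nothing. On this event the estimator receives the same input in both cases, so it has loss at least $\omega$ in one of them. The two failure probabilities therefore sum to at least $1/2$. □

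When all expected degrees are equal, the hypothesis on $\Lambda$ holds automatically. Theorem 3.1 then forces
$$h(\hat z)\ge\Big\lfloor\min\Big\{\frac p{2\beta r},\ \frac{\epsilon p}{4m\,r^{(m-1)/2}\Delta}\Big\}\Big\rfloor$$
with probability at least $1/4$. Under (2) and for large $p$, Corollary 1 gives $h(\hat z)\le128\,\epsilon p/\Delta$. For fixed $m$, $r$ and $\beta$, the two bounds match up to constants and rounding. The lower bound also shows that a constant fraction of errors is unavoidable once $\epsilon$ is of order $\Delta$.
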